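# On Solving Many Convex Problems with Semi-Sensitive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghazi et al. (2024) showed that $m$ convex empirical risk minimization problems can be solved on one dataset under semi-sensitive differential privacy, each with expected excess risk growing as $\sqrt{\log m}$. We determine how far this can be improved. Under concentrated privacy, we prove a lower bound and give an algorithm that match up to a constant for all $m$ outside one narrow window. Roughly the first $n$ problems are free. The optimal risk then grows as $\sqrt{\log m}$, slows to $\sqrt[4]{\log m}$ once $\log m$ exceeds the size of the sensitive domain, and stops at the rate of the local model. The lower bound also extends to pure and approximate privacy.

## 1 Introduction

In empirical risk minimization (ERM), a dataset $D=\{x_i\}_{i\in[n]}$ and a loss $\ell$ define the objective $\mathcal L(w;D)=\frac1n\sum_i\ell(w;x_i)$ on a domain $\mathcal W$. Under *semi-sensitive* differential privacy (DP), each example has a public part and a sensitive part, and only the latter is protected. We call the sensitive part the *label*; it takes one of $k\ge2$ values.

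One dataset often has to serve many losses $\ell_1,\dots,\ell_m$ under a single privacy budget (Ullman, 2015; Feldman et al., 2017). Following Ghazi et al. (2024), we judge each problem separately. The *expected excess risk* of an algorithm with outputs $w_1,\dots,w_m$ is
$$\max_D\ \max_{j\in[m]}\ \mathbb E\Big[\mathcal L_j(w_j;D)-\min_{w\in\mathcal W_j}\mathcal L_j(w;D)\Big].\tag{1}$$

For $G$-Lipschitz convex losses on domains of radius $R$, their algorithm satisfies $\rho$-zero-concentrated DP (zCDP) and achieves
$$O\Big(RG\cdot\sqrt[4]{\ln k/\rho}\cdot\sqrt{\ln(mn)/n}\Big)\tag{2}$$
in every dimension. Their lower bounds concern only $m=1$.

The known lower bounds for answering many queries do not settle the dependence on $m$, because they put the maximum over $j$ inside the expectation. The order matters. With binary labels and a constant budget, randomized response answers each of the $2^n$ subset queries with expected error $O(1/\sqrt n)$. Yet every private algorithm errs by $\Omega(1)$ on some of them (Dinur and Nissim, 2003).

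### 1.1 Our Contributions

Let $\rho\le1$. Define
$$m_0=n\sqrt{\rho\ln k},\qquad A(L)=\min\left\{1,\ \ \sqrt{\frac Ln}\cdot\sqrt[4]{\frac{\ln(1+k/L)}{\rho}},\ \ \sqrt{\frac k{\rho n}}\right\}.$$

**Theorem 1 (Informal; see Theorem 7).** *There are $m$ linear losses on which every $\rho$-semi-sensitive zCDP algorithm has expected excess risk $\Omega(RG\cdot A(L))$, where $L=\ln(e+m/m_0)$.*

**Theorem 2 (Informal; see Theorem 15).** *For any $m$ convex losses, some $\rho$-semi-sensitive zCDP algorithm has expected excess risk $O(RG\cdot A(L_+))$, where $L_+=\ln(e+(m\ln m)/m_0)$.*

We have $L_+\le2L$ unless $m_0/\ln m<m<m_0\ln m$. Inside this window the bounds differ by a factor $O(\sqrt{\log\log m})$. Outside it they give the following optimal rates, each capped at 1.

| Number of problems | Optimal risk divided by $RG$ |
|---|---|
| $m\ln m\le m_0$ | $(\ln k/\rho)^{1/4}/\sqrt n$ |
| $L\le k$ | $\sqrt L\,(\ln(1+k/L)/\rho)^{1/4}/\sqrt n$ |
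| $k\le L\le k/\rho$ | $(kL/\rho)^{1/4}/\sqrt n$ |
| $L\ge k/\rho$ | $\sqrt{k/\rho}/\sqrt n$ |

Thus (2), when nontrivial, is optimal for $m\ge n^3$ and $k\ge\ln^2m$. For binary labels, its $\sqrt{\log m}$ can be lowered to $\sqrt[4]{\log m}$, and the exponent $1/4$ is optimal. The last row is attained by adding noise to each label separately, so at that point a trusted curator no longer helps.

The lower bound has a counterpart for $(\varepsilon,\delta)$-DP, including $\delta=0$.

**Theorem 3 (Informal; see Theorem 7).** *Let $\varepsilon\le1$, $L=\ln(e+m/(\varepsilon n))$ and $\delta\le\varepsilon/\sqrt{kL}$. There are $m$ linear losses on which every $(\varepsilon,\delta)$-semi-sensitive DP algorithm has expected excess risk*
$$\Omega\left(RG\cdot\min\left\{1,\ \sqrt{\frac{L\ln(1+\sqrt{k/L})}{\varepsilon n}},\ \frac{\sqrt k}{\varepsilon\sqrt n}\right\}\right).$$

If $m\ge n^2$, $k\ge L^2$ and $\log(1/\delta)=O(\log k)$, this matches the $(\varepsilon,\delta)$ upper bound of Ghazi et al. (2024) up to a constant.

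Finally, for $\mu$-strongly convex losses and $m\ge m_0^2$, we show that the optimal zCDP risk is $\Theta(\frac{G^2}\mu A(L)^2)$, with $L$ as in Theorem 1. No smoothness is needed.

### 1.2 Technical Overview

**Lower Bounds.** As in Ghazi et al. (2024), we divide the examples into blocks that share a label. Each problem assigns a random parity to every block and asks for the sign of their average. We then bias the data slightly toward or against one problem. The planted problem is hidden among the others, as in the hide-and-seek problem of Shamir (2014).

We differentiate the expected answer with respect to the bias, a step familiar from fingerprinting (Dwork et al., 2015). The derivative depends on the algorithm only through a short vector of posterior means, which is common to all problems. A uniform deviation bound over such vectors therefore handles all algorithms at once. Small-bias sets (Naor and Naor, 1993) keep the vector short enough to locate the threshold $m_0$.

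**Answering Batches of Vector Queries.** For small $k$, we compute fractional labels of small Euclidean norm that nearly preserve all $m$ current gradients. These labels are much less sensitive than the true ones, so we publish them with Gaussian noise, as in output perturbation (Chaudhuri et al., 2011). The noise has mean zero, and criterion (1) requires no union bound over it.

For large $k$, we first reduce the effective number of labels to $L$. We use private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012) with a variant of the Gaussian vector update of Ghazi et al. (2024). A logistic potential replaces their $\ln k$ by $\ln(1+k/L)$. Reweighting groups of problems, in the spirit of Dwork et al. (2010), then replaces $\ln m$ by $L_+$.

**Comparison to Previous Work.** For *simultaneous* accuracy of linear queries, the factor $\sqrt{\log m}$ is necessary (Bun et al., 2014; Lyu and Talwar, 2024), and it is achievable even under pure DP (Fitzsimons, 2026). Taking medians of $O(\log m)$ runs converts per-query accuracy into simultaneous accuracy, but multiplies $\rho$ by $\log m$. That reduction yields only $\sqrt[4]{\log m}$ under (1). Our algorithm shows that this is the truth for constant $k$, and our lower bound shows that it is not for large $k$.

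Chua et al. (2026) proved that $\sqrt k/(\varepsilon\sqrt n)$ is the optimal population risk for one problem in the *local* model, for large $n$. Theorem 3 forces the same rate on central algorithms when $m$ is large. Feldman et al. (2018) observed that about $n$ tasks can share the budget of one in one-pass noisy SGD, with dimension-dependent risk.

## 2 Preliminaries

Since the public parts are known, we regard each loss as a function of the index $i\in[n]$ and the label $y_i\in[k]$. In the lower bound, the public part of example $i$ is $i$ itself. Unmarked norms are Euclidean, and all hidden constants are absolute.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one label. Let $P,P'$ be an algorithm's output laws on an arbitrary pair of neighbors. The algorithm is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_a(P\|P')\le a\rho$ for all $a>1$.

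**Lemma 4 (Bun and Steinke, 2016; Dwork and Roth, 2014).**

1. *zCDP parameters add under adaptive composition, and $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP.*
2. *Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.*
3. *For datasets differing in $b$ labels, $\rho$ becomes $b^2\rho$, and $(\varepsilon,\delta)$ becomes $(b\varepsilon,\ \delta(e^{b\varepsilon}-1)/\varepsilon)$.*
4. *Given $N$ scores of sensitivity $\Delta$, the $\varepsilon$-DP exponential mechanism misses the largest by more than $\frac{2\Delta}\varepsilon(\ln N+x)$ with probability at most $e^{-x}$.*

### 2.2 Assumptions on the Loss Functions

Domains are closed and convex. Losses are convex in $w$ and have subgradients of norm at most $G$. In the convex case, each domain lies in a ball of radius $R$. In the strongly convex case, we assume instead that each loss is $\mu$-strongly convex.

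### 2.3 Two Inequalities

**Lemma 5.** *For i.i.d. bounded random vectors $X,X_1,\dots,X_m\in\mathbb R^N$,*
$$\mathbb E\sup_{\beta\in[-1,1]^N}\Big(\frac1m\sum_j|\langle X_j,\beta\rangle|-\mathbb E|\langle X,\beta\rangle|\Big)\le2\sum_{\nu=1}^N\sqrt{\mathbb E[X(\nu)^2]/m}.$$

*Proof.* By symmetrization and the contraction principle (Ledoux and Talagrand, 1991), the left side is at most $2\,\mathbb E\|\frac1m\sum_j\epsilon_jX_j\|_1$, where the $\epsilon_j$ are independent uniform signs. Apply Cauchy–Schwarz in each coordinate. ∎

**Fact 6.** *For $p\ge2$ and vector blocks $v=(v_j)_j$, let $Q(v)=\frac12(\sum_j\|v_j\|^p)^{2/p}$. Then*
$$Q(v+x)\le Q(v)+\langle\nabla Q(v),x\rangle+(p-1)Q(x).$$

*Proof.* $Q$ is continuously differentiable. At $v\ne0$, its second derivative along $x$ is at most $(p-1)(\sum_j\|v_j\|^p)^{2/p-1}\sum_j\|v_j\|^{p-2}\|x_j\|^2$. By Hölder's inequality, this is at most $2(p-1)Q(x)$. ∎

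## 3 Excess Risk Lower Bound

We treat both privacy notions together, using the following parameters.

| Case | Privacy | $B(\tau)$ | $U$ | $m_0$ |
|---|---|---|---|---|
| (Z) | $\rho$-zCDP, $0<\rho\le1$ | $\sqrt{\ln(1+k/\tau)/\rho}$ | $k/\rho$ | $n\sqrt{\rho\ln k}$ |
| (D) | $(\varepsilon,\delta)$-DP, $0<\varepsilon\le1$ | $\ln(1+\sqrt{k/\tau})/\varepsilon$ | $k/\varepsilon^2$ | $\varepsilon n$ |

Throughout this section, $L=\ln(e+m/m_0)$. In case (D), we assume $0\le\delta\le\varepsilon/\sqrt{kL}$.

**Theorem 7.** *Let $n,m\ge1$, $k\ge2$ and $\Lambda=\min\{n,\ L\,B(L),\ U\}$.*

1. *There are $m$ linear $G$-Lipschitz losses on balls of radius $R$ for which every private algorithm has expected excess risk $\Omega(RG\sqrt{\Lambda/n})$.*
2. *There are $m$ losses, each $G$-Lipschitz, $\mu$-strongly convex and $\mu$-smooth, for which every private algorithm has expected excess risk $\Omega(G^2\Lambda/(\mu n))$.*

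For the first part, we rescale so that $R=G=1$.

### 3.1 What One Block Reveals

Let $d=\lfloor\log_2k\rfloor$ and $k'=2^d$, so that $k'-1\ge k/3$. Identify $k'$ of the labels with $\mathbb F_2^d$. For nonzero $S\in\mathbb F_2^d$, let $\phi_S(x)=(-1)^{\langle S,x\rangle}$, extended by zero to the remaining labels.

Consider the following experiment. Fix all labels outside a block of $b$ examples, and give the whole block one uniformly random label $x\in\mathbb F_2^d$. Let $Y$ be the output of a private algorithm, and put $\beta_S=\mathbb E[\phi_S(x)\mid Y]$. We call the size $b$ *$\gamma$-hidden* if every such experiment satisfies
$$\frac1{k'-1}\sum_{S\ne0}\mathbb E\beta_S^2\le\gamma.$$

**Lemma 8.** *(i) The size $b=1$ is $0.9$-hidden. (ii) For $1\le\tau\le L$, every size $b\le B(\tau)/300$ is $\frac1{64\tau}$-hidden.*

*Proof.* Let $P_x$ be the law of $Y$ given $x$, and let $\bar P=\mathbb E_xP_x$.

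(i) We have $\mathbb E\beta_S^2\le\mathbb E|\beta_S|$. The latter is the total variation distance between the laws of $Y$ given $\phi_S(x)=1$ and given $\phi_S(x)=-1$. It is therefore at most $\max_{x,x'}\mathrm{TV}(P_x,P_{x'})$. In case (Z), Pinsker's inequality bounds this by $\sqrt{1/2}$. In case (D), $\delta\le1/\sqrt2$, so it is at most $1-\frac{2(1-\delta)}{1+e^\varepsilon}<0.9$.

(ii) Let $r_x=dP_x/d\bar P\in[0,k']$. Since $\beta_S=\mathbb E_x[r_x(Y)\phi_S(x)]$, Parseval's identity gives
$$\sum_{S\ne0}\mathbb E\beta_S^2=\mathbb E_x\mathbb E_{\bar P}(r_x-1)^2=\mathbb E_x\,\chi^2(P_x\|\bar P).$$

In case (Z), convexity of $\chi^2$ and group privacy give
$$\chi^2(P_x\|\bar P)\le e^{2\rho b^2}-1\le(1+k/\tau)^{2/300^2}-1\le\frac{2k}{300^2\tau}.$$
Dividing by $k'-1\ge k/3$ proves the claim.

In case (D), put $z=e^{b\varepsilon}-1\le\sqrt{k/\tau}/300$. By group privacy, $P_x$ and $\bar P$ satisfy the $(b\varepsilon,\delta')$-DP inequality in both directions, with $\delta'=\delta z/\varepsilon\le1/(300\tau)$. Clipping $r_x$ to $[e^{-b\varepsilon},e^{b\varepsilon}]$ therefore changes it by at most $2\delta'$ in $L^1(\bar P)$. The function $(r-1)^2$ is $2(k'-1)$-Lipschitz on $[0,k']$. Hence
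$$\frac{\chi^2(P_x\|\bar P)}{k'-1}\le\frac{z^2}{k'-1}+4\delta'\le\frac3{300^2\tau}+\frac4{300\tau}<\frac1{64\tau}.\qquad∎$$

A few parities suffice in place of all $k'-1$.

**Lemma 9.** *For $\eta\in(0,1)$ and $K=\lceil2d/\eta^2\rceil$, there are nonzero $S_1,\dots,S_K$, possibly repeated, such that $\frac1K\sum_\kappa\mathbb E\beta_{S_\kappa}^2\le\gamma+\eta$ in every experiment with a $\gamma$-hidden block size.*

*Proof.* Draw the $S_\kappa$ independently and uniformly among nonzero vectors. For fixed $v\in\mathbb F_2^d$, Hoeffding's inequality shows that
$$\frac1K\sum_\kappa\phi_{S_\kappa}(v)\le\frac1{k'-1}\sum_{S\ne0}\phi_S(v)+\eta$$
fails with probability at most $e^{-d}$. Some choice therefore satisfies it for all $2^d$ values of $v$.

Let $x'$ be a conditionally independent copy of $x$ given $Y$. Then $\mathbb E\beta_S^2=\mathbb E\phi_S(x+x')$. Substitute $v=x+x'$ and take expectations. ∎

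### 3.2 Hiding One Problem Among Many

The next proposition is the main step. It uses only one-dimensional problems.

**Proposition 10.** *Let $\tau\ge16$ be an integer and let $b$ be $\frac1{64\tau}$-hidden. Suppose that $n\ge4\tau b$ and $m\ge e^{3\tau}dn/b$. Then there are $m$ linear $1$-Lipschitz losses on $[-1,1]$ for which every private algorithm has expected excess risk at least $\frac18\sqrt{\tau b/n}$.*

*Proof.* Form $s=\lfloor n/b\rfloor\ge4\tau$ blocks of size $b$, and put $\theta=\sqrt{\tau/s}\le\frac12$. A vector $x\in(\mathbb F_2^d)^s$ denotes the dataset in which block $h$ has label $x_h$. Leftover examples have a fixed label and zero loss. Apply Lemma 9 with $\eta=\frac1{64\tau}$, so that $K=2^{13}d\tau^2$, and abbreviate $\phi_\kappa=\phi_{S_\kappa}$.

**The instance.** A *seed* is a sequence $z=(\sigma_h,\kappa_h)_{h\le s}\in(\{\pm1\}\times[K])^s$. Its loss on an example in block $h$ with label $c$ is $-w\,\sigma_h\phi_{\kappa_h}(c)$. The $m$ problems are given by seeds $z_1,\dots,z_m$, chosen below.

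For $|\vartheta|\le\theta$, define
$$W_\vartheta(z,x)=\prod_{h=1}^s\big(1+\vartheta\sigma_h\phi_{\kappa_h}(x_h)\big).$$
This is a probability density relative to uniform $x$. Under it, the signs $\sigma_h\phi_{\kappa_h}(x_h)$ are independent with mean $\vartheta$.

Write $W_\vartheta^{-h}$ for the product without factor $h$. Define $X_\vartheta(z,x)\in\mathbb R^{s\times K}$ by
$$X_\vartheta(z,x)_{h,\kappa}=W_\vartheta^{-h}(z,x)\,\sigma_h\,\mathbf 1[\kappa_h=\kappa].$$

**Choosing the seeds.** Fix $x$, $\vartheta$ and $\beta\in[-1,1]^{s\times K}$, and let $z$ be uniform. Then $\mathbb E_zW_\vartheta=1$.

In the expansion of $\langle X_\vartheta,\beta\rangle^2/W_\vartheta$, the terms with $h\ne h'$ have mean zero, because $W_\vartheta^{-h}W_\vartheta^{-h'}/W_\vartheta$ does not depend on $\sigma_h$. Diagonal term $h$ has mean $\frac1{K(1-\vartheta^2)}\sum_\kappa\beta_{h,\kappa}^2$. By Cauchy–Schwarz,
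$$\mathbb E_z|\langle X_\vartheta,\beta\rangle|\le\sqrt{\mathbb E_z\frac{\langle X_\vartheta,\beta\rangle^2}{W_\vartheta}}\le\sqrt{\frac{4\|\beta\|^2}{3K}}.\tag{3}$$

Each coordinate of $X_\vartheta$ has second moment $(1+\vartheta^2)^{s-1}/K\le e^\tau/K$. Define
$$\Delta(x,\vartheta)=\sup_{\beta\in[-1,1]^{s\times K}}\Big(\frac1m\sum_j|\langle X_\vartheta(z_j,x),\beta\rangle|-\mathbb E_z|\langle X_\vartheta(z,x),\beta\rangle|\Big).$$
For independent uniform seeds, Lemma 5 and $m\ge e^{3\tau}ds$ give
$$\mathbb E\Delta(x,\vartheta)\le2s\sqrt{\frac{Ke^\tau}m}\le\frac{2^{15/2}\tau^{3/2}e^{-\tau}}\theta\le\frac1{4\theta}.$$
We can therefore fix seeds such that, for uniform $x$,
$$\int_{-\theta}^\theta\mathbb E_x\Delta(x,\vartheta)\,d\vartheta\le\frac12.\tag{4}$$
This choice does not depend on any algorithm.

**The answers respond weakly to the bias.** Run a private algorithm on uniform $x$, and let $Y=(w_1,\dots,w_m)$ be its output. Define
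$$\psi(\vartheta)=\frac1m\sum_j\mathbb E[W_\vartheta(z_j,x)\,w_j].$$
The $j$th term is the expected answer to problem $j$ when the data have density $W_\vartheta(z_j,\cdot)$.

Put $\beta_{h,\kappa}=\mathbb E[\phi_\kappa(x_h)\mid x_{-h},Y]$. Conditioning on $x_{-h}$ and applying Lemma 9 to each block gives $\mathbb E\|\beta\|^2/K\le s/(32\tau)$.

The product $W_\vartheta^{-h}(z_j,x)\,w_j$ is a function of $(x_{-h},Y)$. Consequently,
$$\psi'(\vartheta)=\frac1m\sum_{j,h}\mathbb E\big[w_jW_\vartheta^{-h}(z_j,x)\,\sigma_{j,h}\,\phi_{\kappa_{j,h}}(x_h)\big]=\frac1m\sum_j\mathbb E\big[w_j\langle X_\vartheta(z_j,x),\beta\rangle\big].$$
Using $|w_j|\le1$, the definition of $\Delta$, (3) and Jensen's inequality, we get
$$\psi'(\vartheta)\le\sqrt{\frac43\cdot\frac s{32\tau}}+\mathbb E_x\Delta(x,\vartheta)\le\frac1{4\theta}+\mathbb E_x\Delta(x,\vartheta).$$
By (4), $\psi(\theta)-\psi(-\theta)\le1$.

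**The excess risk.** Let $q_j=\frac1s\sum_h\sigma_{j,h}\phi_{\kappa_{j,h}}(x_h)$. The excess risk of problem $j$ is $\frac{sb}n(|q_j|-w_jq_j)$, and $sb/n\ge\frac12$.

Draw $j\in[m]$ and $\epsilon\in\{\pm1\}$ uniformly, and draw $x$ with density $W_{\epsilon\theta}(z_j,\cdot)$. Given $j$ and $\epsilon$, the variable $q_j$ has mean $\epsilon\theta$ and variance at most $1/s$. Also,
$$|q_j|-w_jq_j\ge\epsilon q_j-\epsilon\theta w_j-|q_j-\epsilon\theta|.$$
Taking expectations,
$$\mathbb E[|q_j|-w_jq_j]\ge\theta-\frac\theta2\big(\psi(\theta)-\psi(-\theta)\big)-\frac1{\sqrt s}\ge\frac\theta2-\frac\theta{\sqrt\tau}\ge\frac\theta4.$$
So some fixed problem and dataset have expected excess risk at least $\theta/8\ge\frac18\sqrt{\tau b/n}$. ∎

### 3.3 Choosing the Parameters

For the boundary cases we use the single-problem construction of Ghazi et al. (2024), written in the parity basis.

**Proposition 11.** *If $b\le n$ is $0.9$-hidden, then one linear loss forces expected excess risk $\Omega(\sqrt{b/n})$.*

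*Proof.* Use $s=\lfloor n/b\rfloor$ blocks with independent uniform labels, and give each block its own $k'-1$ coordinates. For example $i$ in block $h$, let $f(i,c)$ equal $(\phi_S(c))_{S\ne0}/\sqrt{k'-1}$ in those coordinates and zero elsewhere. Leftover examples have $f=0$.

For the loss $-\langle w,f(i,c)\rangle$ on the unit ball, the optimum is $-b\sqrt s/n$. Condition the term of block $h$ on $(x_{-h},w)$ and apply Cauchy–Schwarz. This shows that a private output has expected loss at least $-b\sqrt{0.9s}/n$. ∎

*Proof of Theorem 7.* In both cases, $B(\tau)$ decreases, $\sqrt\tau B(\tau)$ increases, and $dn/B(1)\le3m_0$. Call an integer $\tau\ge16$ *admissible* if
$$\text{(a) }\tau\le L/5,\qquad\text{(b) }B(\tau)\ge300,\qquad\text{(c) }\tau B(\tau)\le n.$$

For admissible $\tau$, take $b=\lfloor B(\tau)/300\rfloor\ge B(\tau)/600$. Then $4\tau b\le n$, and
$$e^{3\tau}dn/b\le1800\sqrt\tau\,e^{3\tau}m_0\le e^{4\tau}m_0\le(e^L-e)m_0=m.$$
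Lemma 8 and Proposition 10 give risk $\Omega(\sqrt{\tau B(\tau)/n})$.

Let $\tau_*\ge16$ be the least integer that is not admissible. We claim that the risk is
$$\Omega\Big(\sqrt{\min\{n,\tau_*B(\tau_*)\}/n}\Big).$$
If $\tau_*>16$, use the bound for $\tau_*-1$. If $\tau_*=16$, use $m$ copies of the problem in Proposition 11 with $b=\min\{n,\max\{1,\lfloor B(1)/300\rfloor\}\}$. This size is $0.9$-hidden by Lemma 8.

It remains to check that $\tau_*B(\tau_*)=\Omega(\Lambda)$.

- If (a) fails, then $\tau_*B(\tau_*)\ge\frac L5B(L/5)\ge\frac L5B(L)$.
- If (b) fails, then $k/\tau_*$ is at most an absolute constant, because $\rho,\varepsilon\le1$. Hence $\tau_*B(\tau_*)\ge\tau_*B(\tau_*)^2/300=\Omega(U)$.
- If (c) fails, then $\tau_*B(\tau_*)>n$.

This proves the first part.

For the second part, every loss above has the form $-\langle w,f(i,c)\rangle$ with $\|f(i,c)\|\le1$. Replace it by $\frac\mu2\|w-Rf(i,c)\|^2$ on the ball of radius $R=G/(2\mu)$. Write $v=w/R$, and let $\bar f$ be the empirical mean of $f$. The new excess risk is $\frac{\mu R^2}2\|v-\bar f\|^2$. The point $v/\|v\|$, taken to be $0$ if $v=0$, has excess risk at most $2\|v-\bar f\|$ in the linear problem. The first part and Jensen's inequality finish the proof. ∎

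## 4 Answering Batches of Vector Queries

From now on we work with zCDP, and $m_0=n\sqrt{\rho\ln k}$.

A *vector query* $f$ maps $[n]\times[k]$ into a Euclidean unit ball. Any vector-valued function on $[n]\times[k]$ acts linearly on $u\in\mathbb R^{n\times k}$ by
$$f(u)=\frac1n\sum_{i,c}u_i(c)f(i,c).$$
Let $\mathcal U$ be the set of $u$ whose rows are probability vectors. Let $\mathbf y\in\mathcal U$ be the one-hot encoding of the labels.

**The online batch problem.** In each round $t\in[T]$, an analyst chooses queries $f_{t,1},\dots,f_{t,m}$ based on earlier answers, and receives estimates $\hat f_{t,j}$. Let $\mathbb E_t$ denote expectation given the past and the current queries. Put
$$\mathrm{bias}_{t,j}=\|\mathbb E_t\hat f_{t,j}-f_{t,j}(\mathbf y)\|.$$

**Theorem 12.** *Let $L\ge1$ satisfy $m\le e^{2L}$ or $m\ln m\le e^Lm_0$. Put*
$$H=\ln(1+k/L),\qquad\alpha^2=\frac Ln\sqrt{H/\rho},\qquad T=\lceil\max\{1,H\}/\alpha^2\rceil,$$
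*and assume $\alpha\le1$. There is a $\rho$-semi-sensitive zCDP algorithm such that, for every dataset, analyst and $j$,*
$$\mathbb E_t\|\hat f_{t,j}\|^2=O(\alpha^2T)\quad\text{for all }t,\qquad\frac1T\sum_t\mathbb E\,\mathrm{bias}_{t,j}=O(\alpha).$$
*If $m\le e^{2L}$, then also $\frac1T\sum_t\mathbb E\,\mathrm{bias}_{t,j}^2=O(\alpha^2)$.*

### 4.1 A Partial Multiplicative Update

The algorithm keeps a public estimate $\pi\in\mathcal U$ of the labels. If $k>L$, set $a_i(c)=1/(1+L\pi_i(c))$. Otherwise set $a_i(c)=0$.

For a query $f$, let $f^\circ(i,c)=f(i,c)-\sum_{c'}\pi_i(c')f(i,c')$. Split it into
$$r(i,c)=a_i(c)f^\circ(i,c),\qquad h(i,c)=(1-a_i(c))f^\circ(i,c).$$
Both parts have norm at most 2. When $k>L$, we have $(1-a_i(c))^2\le L\pi_i(c)$. Thus in both cases
$$f(\mathbf y)=f(\pi)+r(\mathbf y)+h(\mathbf y),\qquad\sum_c\|h(i,c)\|^2\le4\min\{k,L\}.\tag{5}$$

So $h$ behaves like a query on at most $L$ labels, and the multiplicative update only has to shrink $r(\mathbf y)$. We measure its progress by
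$$\Psi(\pi)=\frac1n\sum_i\ln\Big(1+\frac1{L\pi_i(y_i)}\Big).$$
This potential is nonnegative, and it equals $H$ when $\pi$ is uniform.

**Lemma 13.** *Suppose $k>L$. Let $v\sim\mathcal N(r(\mathbf y),\varsigma^2I)$ and $\pi_i'(c)\propto\pi_i(c)e^{\langle v,f(i,c)\rangle/2}$. Then*
$$\mathbb E\Psi(\pi')\le\Psi(\pi)-\tfrac14\|r(\mathbf y)\|^2+\varsigma^2.$$

*Proof.* We have $\ln\pi_i'(y_i)=\ln\pi_i(y_i)+s_i-\ln Z_i$, where
$$s_i=\tfrac12\langle v,f^\circ(i,y_i)\rangle,\qquad Z_i=\sum_c\pi_i(c)e^{\langle v,f^\circ(i,c)\rangle/2}\ge1.$$
The function $x\mapsto\ln(1+e^{-x}/L)$ is 1-Lipschitz and has second derivative at most $\frac14$. Its derivative at $\ln\pi_i(y_i)$ is $-a_i(y_i)$. Therefore
$$\Psi(\pi')-\Psi(\pi)\le\frac1n\sum_i\Big(-a_i(y_i)s_i+\frac{s_i^2}8+\ln Z_i\Big).$$

The first terms average to $-\frac12\|r(\mathbf y)\|^2$ in expectation. Next, $\mathbb Es_i^2\le\|r(\mathbf y)\|^2+\varsigma^2$.

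Finally, for $c\sim\pi_i$, the variable $\frac12\langle r(\mathbf y),f^\circ(i,c)\rangle$ has mean zero and lies in an interval of length $\|r(\mathbf y)\|$. Hoeffding's lemma and the Gaussian moment generating function give
$$\mathbb E\ln Z_i\le\ln\mathbb EZ_i\le\tfrac18\|r(\mathbf y)\|^2+\tfrac12\varsigma^2.$$
Adding the three bounds proves the lemma. ∎

### 4.2 Stable Fractional Labels

Partition $[m]$ into $\Gamma=\lceil me^{-2L}\rceil$ nonempty groups, each of size at most $2e^{2L}$. Let $p=2L$, and let $h_j$ be the part $h$ of the $j$th query. For a group $g$, define the seminorm
$$N_g(v)=\Big(\sum_{j\in g}\|h_j(v)\|^p\Big)^{1/p}.$$
It lies between $\max_{j\in g}\|h_j(v)\|$ and four times that maximum.

Given a probability vector $\omega$ on the groups with all $\omega_g\ge1/(2\Gamma)$, define
$$\Phi(v)=\frac12\sum_g\omega_gN_g(v)^2,\qquad u(\mathbf y)=\arg\min_{u\in\mathcal U}\Big\{\frac{\alpha^2}{2n}\|u\|^2+\Phi(\mathbf y-u)\Big\}.\tag{6}$$

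**Lemma 14.** *The following hold.*

1. $\sum_g\omega_gN_g(\mathbf y-u(\mathbf y))^2\le\alpha^2$.
2. *The vector $u(\mathbf y)$ has $\ell_2$-sensitivity at most $16\sqrt{L/n}/\alpha$.*
3. *The vector $(N_g(\mathbf y-u(\mathbf y)))_g$ has $\ell_2$-sensitivity at most $32\sqrt{\Gamma L}/n$.*

*Proof.* The first claim follows by comparing the minimizer with the feasible point $\mathbf y$, whose squared norm is $n$.

For neighbors $\mathbf y,\mathbf y'$ with minimizers $u,u'$, write
$$v=\mathbf y-u,\quad v'=\mathbf y'-u',\quad x=\mathbf y-\mathbf y',\quad\xi=\nabla\Phi(v)-\nabla\Phi(v'),\quad S=\langle\xi,v-v'\rangle.$$
Adding the two first-order optimality conditions gives
$$\frac{\alpha^2}n\|u-u'\|^2\le\langle\xi,u-u'\rangle=\langle\xi,x\rangle-S.$$

By convexity and Fact 6,
$$\Phi(v')+\langle\nabla\Phi(v'),v-x-v'\rangle\le\Phi(v-x)\le\Phi(v)-\langle\nabla\Phi(v),x\rangle+(p-1)\Phi(x).$$
Add the same inequality with $(v,v',x)$ replaced by $(v',v,-x)$. This gives $\langle\xi,x\rangle\le S/2+(p-1)\Phi(x)$.

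Since $\|h_j(x)\|\le4/n$, we have $N_g(x)\le16/n$. Therefore
$$\frac{\alpha^2}n\|u-u'\|^2+\frac S2\le\frac{256L}{n^2}.\tag{7}$$

For each seminorm $N=N_g$, we have $\langle\nabla(\frac12N^2)(v),v'\rangle\le N(v)N(v')$, with equality when $v'=v$. Hence
$$S\ge\sum_g\omega_g(N_g(v)-N_g(v'))^2\ge\frac1{2\Gamma}\sum_g(N_g(v)-N_g(v'))^2.$$
Both remaining claims now follow from (7). ∎

### 4.3 The Algorithm

To *publish* a statistic with sensitivity bound $\Delta$ means to release it with fresh $\mathcal N(0,(2T\Delta^2/\rho)I)$ noise.

> **Algorithm 1.** Start with uniform $\pi$, and set $\zeta=\ln\Gamma/(18\alpha T)$. In round $t$:
>
> 1. Split each query $f_j=f_{t,j}$ into $r_j$ and $h_j$ using the current $\pi$.
> 2. Let $\omega'_{t,g}\propto\exp(\zeta\sum_{t'<t}\tilde e_{t',g})$ be a probability vector, and set $\omega_{t,g}=\frac12(\omega'_{t,g}+1/\Gamma)$.
> 3. Compute $u$ from (6) with weights $\omega_t$. Publish it as $\tilde u$, with $\Delta=16\sqrt{L/n}/\alpha$. Answer $\hat f_{t,j}=f_j(\pi)+h_j(\tilde u)$.
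> 4. Let $e_{t,g}=\max_{j\in g}\|r_j(\mathbf y)\|+N_g(\mathbf y-u)$. Publish the vector $e_t$ as $\tilde e_t$, with $\Delta=36\sqrt{\Gamma L}/n$.
> 5. If $k>L$, draw $g\sim\omega_t$. Select $j_t\in g$ by the $\sqrt{\rho/(2T)}$-DP exponential mechanism with scores $\|r_j(\mathbf y)\|$. Publish $r_{j_t}(\mathbf y)$ as $v$, with $\Delta=4/n$. Update $\pi$ as in Lemma 13, using $f_{j_t}$.

*Proof of Theorem 12.*

**Privacy Analysis.** The queries, $\pi$ and $\omega_t$ depend on the data only through earlier releases. Each $r_j(\mathbf y)$ has sensitivity at most $4/n$. Together with Lemma 14, this justifies the stated sensitivity bounds. Each round makes at most four data-dependent releases, and each is $\rho/(4T)$-zCDP. Composition gives $\rho$-zCDP.

**Utility Analysis.** The definitions and concavity of the logarithm give
$$\frac1{\rho n^2}=\frac{\alpha^4}{L^2H},\qquad LH\ge\min\{k,L\}\ln2,\qquad LH\ge\ln k,\qquad\alpha^2T\ge\max\{1,H\}.\tag{8}$$
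We also have
$$\Gamma\ln\Gamma\le H/\alpha^2.\tag{9}$$
Indeed, if $\Gamma>1$ then $m>e^{2L}$, and the hypothesis on $m$ gives $\Gamma\ln\Gamma\le2e^{-2L}m\ln m\le2e^{-L}m_0$. Now use $m_0\le n\sqrt{\rho LH}=L^{3/2}H/\alpha^2$ and $2L^{3/2}e^{-L}\le1$.

*Second moments.* The conditional mean $f_j(\pi)+h_j(u)$ has norm at most 3. By (5) and (8), the noise contributes at most
$$\frac{2T}\rho\cdot\frac{256L}{\alpha^2n}\cdot\frac{4\min\{k,L\}}n=O(\alpha^2T).$$

*Bias averaged over groups.* By (5), $\mathrm{bias}_{t,j}\le e_{t,g}$ for $j\in g$. We claim that
$$\sum_t\mathbb E\sum_g\omega_{t,g}e_{t,g}^2=O(\alpha^2T).\tag{10}$$
Lemma 14 bounds the contribution of $N_g(\mathbf y-u)$. If $k\le L$, every $r_j$ vanishes and the claim follows.

If $k>L$, then $H\ge\ln2$. So $T\le3H/\alpha^2$ and $T/(\rho n^2)\le3\alpha^2/L^2$. The noise in step 5 thus has $\varsigma^2=O(\alpha^2)$, and summing Lemma 13 gives
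$$\sum_t\mathbb E\|r_{j_t}(\mathbf y)\|^2\le4H+4T\varsigma^2=O(\alpha^2T).$$
The selected score falls short of the best in its group by $O(L^2T/(\rho n^2))=O(\alpha^2)$ in mean square. Since the group is drawn from $\omega_t$, this proves (10).

When $m\le e^{2L}$ there is only one group, and (10) gives both bias bounds.

*Bias of a fixed group.* Suppose $\Gamma>1$. We have $0\le e_{t,g}\le18$. By (8) and (9),
$$\ln\Gamma\le\sqrt{\Gamma\ln\Gamma}\le\sqrt T\le\alpha T,$$
so $\zeta e_{t,g}\le1$. The same two equations show that the noise variance $\nu^2$ in step 4 satisfies $\nu^2\ln\Gamma=O(\alpha^2T)$.

Let $M_t=\sum_g\exp(\zeta\sum_{t'<t}\tilde e_{t',g})$. Use Jensen's inequality, the bound $e^x\le1+2x$ on $[0,1]$, and $\omega'_t\le2\omega_t$ to get
$$\mathbb E_t\ln\frac{M_{t+1}}{M_t}\le\ln\sum_g\omega'_{t,g}\exp(\zeta e_{t,g})+\frac{\zeta^2\nu^2}2\le4\zeta\sum_g\omega_{t,g}e_{t,g}+\frac{\zeta^2\nu^2}2.$$
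We have $M_1=\Gamma$, and $\mathbb E\ln M_{T+1}\ge\zeta\sum_t\mathbb Ee_{t,g}$ for every fixed $g$. Therefore
$$\sum_t\mathbb Ee_{t,g}\le18\alpha T+4\sum_t\mathbb E\sum_{g'}\omega_{t,g'}e_{t,g'}+\frac{\nu^2\ln\Gamma}{36\alpha}=O(\alpha T),$$
where the last step uses (10) and Cauchy–Schwarz. ∎

## 5 From Batches of Queries to Convex Optimization

**Theorem 15.** *Let $\rho\in(0,1]$, and consider any $m$ losses as in Section 2.2. There is a $\rho$-semi-sensitive zCDP algorithm with expected excess risk*

1. *$O\big(RG\cdot A(\ln(e+(m\ln m)/m_0))\big)$ in the convex case;*
2. *$O\big(\frac{G^2}\mu\cdot A(\ln(em))^2\big)$ in the strongly convex case.*

*Proof.* Rescale so that $G=1$, and so that $R=1$ in the convex case. Let $L$ be the argument of $A$ in the claim, and put $\alpha=A(L)$. If $\alpha=1$, any fixed output suffices, since its excess risk is at most $2$ or $1/(2\mu)$, respectively.

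If the second term in the definition of $A$ is the minimum, use Theorem 12. If the third is, take $T=\lceil\alpha^{-2}\rceil$, and in each round evaluate the queries on a fresh draw of $\mathbf y+\mathcal N(0,(T/\rho)I)$. This is $\rho$-zCDP and unbiased, with second moments at most $1+\alpha^2T$. Either way, the conclusions of Theorem 12 hold. Write $V=O(\alpha^2T)$ for the second-moment bound.

Run projected subgradient descent on all $m$ problems in parallel. The query $f_{t,j}(i,c)$ is a subgradient of $\ell_j(\cdot\,;i,c)$ at the current iterate of problem $j$. Privacy follows by post-processing.

Fix $j$ and drop it from the notation. Let $w^*$ be a minimizer, let $d_t=\|w_t-w^*\|$, and let $\eta_t$ be the step size. With $\mu=0$ in the convex case, nonexpansiveness of the projection gives
$$\mathbb E[\mathcal L(w_t)-\mathcal L(w^*)]\le\mathbb E\Big[\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_tV}2+\mathrm{bias}_t\,d_t-\frac\mu2d_t^2\Big].\tag{11}$$

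**Convex case.** Take $\eta_t=1/(\alpha T)$ and output the average iterate. Since $d_t\le2$, averaging (11) bounds the expected excess risk by
$$2\alpha+\frac V{2\alpha T}+\frac2T\sum_t\mathbb E\,\mathrm{bias}_t=O(\alpha).$$

**Strongly convex case.** Here $m\le e^{2L}$, so the squared-bias bound is available. Take $\eta_t=4/(\mu(t+1))$, and average the iterates with weights proportional to $t$. Substitute $\mathrm{bias}_t\,d_t\le\mathrm{bias}_t^2/\mu+\mu d_t^2/4$ in (11) and multiply by $t$. The distance terms become
$$\tfrac\mu8\big(t(t-1)d_t^2-t(t+1)d_{t+1}^2\big),$$
which telescope to a nonpositive sum. The expected excess risk is thus at most
$$\frac2{T(T+1)}\sum_t\frac{2V+t\,\mathbb E\,\mathrm{bias}_t^2}\mu=O(\alpha^2/\mu).\qquad∎$$

## 6 Conclusion and Open Questions

Under semi-sensitive zCDP, we determined the optimal risk for $m$ convex problems up to a constant, except when $m$ is within a logarithmic factor of $m_0$. A gap of $O(\sqrt{\log\log m})$ remains there.

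For $(\varepsilon,\delta)$-DP, we have constant-factor tightness in the regime stated after Theorem 3, but we do not determine the dependence on $\delta$ in general. We also do not know whether a pure-DP algorithm can attain the $\sqrt[4]{\log m}$ dependence for binary labels.
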